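# A short proof of robust stability for event-triggered moving horizon estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krauss, Schiller, Lopez and Müller proved that their event-triggered moving horizon estimator (ET-MHE) is robustly globally exponentially stable if the system is exponentially detectable (i-IOSS) and the horizon is long enough. This note gives a short, self-contained proof of that theorem, with the same hypotheses, gains and decay rate. As in the original, the optimization problems solved at events are taken to have minimizers. The proof is one induction whose step is a chain of three inequalities. It needs neither an optimality property of the estimates between events nor a partition of the past into estimation windows. Two examples show that the disturbance gain cannot be reduced in general, and that the theorem fails if the estimator may switch minimizers between events.

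## I. Introduction

Moving horizon estimation (MHE) reconstructs the state of a system by fitting a model trajectory to recent measurements. Its stability theory rests on a detectability property called incremental input/output-to-state stability (i-IOSS). Knüfer and Müller linked this property to the estimator through time-discounted costs [1], [2]. For discounted quadratic costs, Schiller et al. [3] obtained robust global exponential stability (RGES) under an explicit condition on the horizon. Related analyses are given in [4] and, in continuous time, in [5].

Krauss, Schiller, Lopez and Müller [6] proposed an event-triggered version, which optimizes only at events and predicts in open loop otherwise. Their main result [6, Thm. 1] is that the horizon condition of [3] still guarantees RGES. Its proof has three stages:

1. The open-loop prediction is shown to solve an auxiliary problem whose horizon grows between events [6, Prop. 1].
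2. The error is bounded over one window of that problem. This requires translating between its solution and the solution at the last event, and treating event and non-event times in turn.
3. The past is partitioned into windows of data-dependent lengths and an initial segment, and the bounds are composed.

The later paper [7] studies a different scheme, which transmits one measurement per event. It retains the auxiliary problem, adds a constraint, and requires a stronger horizon condition in its fixed-horizon theorem.

This note proves [6, Thm. 1] directly. Continue the trajectory computed at the last event with zero disturbance. Both sides of the triggering condition are then sums of the same stage cost along this one trajectory. The condition says that the continuation costs at most $\alpha$ times as much as the optimized part, and the weight $\alpha+1$ in the objective already covers that amount. Optimality is therefore needed only at the event, so stage 1 drops out of the argument and stage 2 becomes a single chain of inequalities. An induction on time replaces stage 3.

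The elementary ingredients are not new. Combining i-IOSS, Young's inequality and comparison with the true trajectory follows [3, Prop. 1 and Thm. 1]. Absorbing the prediction error into the weight $\alpha+1$ is the design idea of [6]. Induction across windows appears, for example, in [4, Thm. 2] and [5, Thm. 1]. The contribution is a proof that needs nothing beyond these.

Sections II and III state the setting and the estimator. Section IV contains the whole proof. Section V gives two examples, on which the proof does not depend.

*Notation.* The Euclidean norm is $\|x\|$, and $\|x\|_P^2=x^\top Px$ for symmetric $P\succeq0$. The extreme eigenvalues of $P$ are $\lambda_{\min}(P)$ and $\lambda_{\max}(P)$. For $P_1,P_2\succ0$, the largest generalized eigenvalue $\lambda_{\max}(P_2,P_1)$ is the least $\lambda$ with $P_2\preceq\lambda P_1$. Times are nonnegative integers, empty sums are zero, and $0^0=1$. By Young's inequality we mean $\|a-b\|_P^2\le2\|a\|_P^2+2\|b\|_P^2$.

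## II. Preliminaries and Problem Setup

The plant is

$$
x_{t+1}=f(x_t,u_t,w_t),\qquad y_t=h(x_t,u_t,w_t), \tag{1}
$$

where $f:\mathbb X\times\mathbb U\times\mathbb W\to\mathbb X$ and $h:\mathbb X\times\mathbb U\times\mathbb W\to\mathbb Y$. The four sets are subsets of Euclidean spaces, and $0\in\mathbb W$. The input $u_t$ is known, while $w_t$ collects the unknown disturbances and noise. An estimator starts from a guess $\hat x_0\in\mathbb X$ and produces estimates $\hat x_t\in\mathbb X$, with error $\hat e_t=x_t-\hat x_t$.

**Assumption 1 (Exponential i-IOSS).** There are $P_1,P_2\succ0$, $Q,R\succeq0$ and $\eta\in[0,1)$ such that any two trajectories $(x,w,y)$ and $(\tilde x,\tilde w,\tilde y)$ of (1) with the same input satisfy, for all $t\ge0$,

$$
\|x_t-\tilde x_t\|_{P_1}^2\le\eta^t\|x_0-\tilde x_0\|_{P_2}^2+\sum_{j=0}^{t-1}\eta^{t-j-1}\Big(\|w_j-\tilde w_j\|_Q^2+\|y_j-\tilde y_j\|_R^2\Big). \tag{2}
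$$

Since (1) is time-invariant, (2) may be applied from any starting time.

Write $\lambda=\lambda_{\max}(P_2,P_1)$. If $\lambda<1$, then (2) at $t=0$ forces $\mathbb X$ to be a single point, and every estimator has zero error. We therefore take $\lambda\ge1$. The horizon condition $4\lambda\eta^M<1$ used below then implies $M\ge1$.

**Definition 1 (RGES, [1], [6]).** An estimator is RGES if there are $C_x,C_w>0$ and $\lambda_x,\lambda_w\in[0,1)$ such that

$$
\|\hat e_t\|\le C_x\lambda_x^t\|\hat e_0\|+C_w\sum_{j=0}^{t-1}\lambda_w^{t-j-1}\|w_j\|
$$

for every trajectory of (1), every $\hat x_0\in\mathbb X$ and every $t\ge0$.

## III. ET-MHE Scheme

We recall the estimator of [6, Algorithm 1]. Its parameters are a horizon $M$ and a sensitivity $\alpha\ge0$. Denote the stage cost at time $j$ by

$$
\ell_j(z,v)=2\|v\|_Q^2+\|h(z,u_j,v)-y_j\|_R^2 .
$$

**At an event time $\tau$,** put $s=\max\{\tau-M,0\}$. The estimator minimizes

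$$
J_\tau(z,v)=2\eta^{\tau-s}\|z_s-\hat x_s\|_{P_2}^2+(\alpha+1)\sum_{j=s}^{\tau-1}\eta^{\tau-j-1}\ell_j(z_j,v_j) \tag{3}
$$

over all trajectories $z_{j+1}=f(z_j,u_j,v_j)$, $s\le j<\tau$, with $z_s\in\mathbb X$ and $v_j\in\mathbb W$. Their states and outputs automatically lie in $\mathbb X$ and $\mathbb Y$. The estimator picks any minimizer $(z,v)$ and sets $\hat x_\tau=z_\tau$. As in [6], a minimizer is presupposed to exist. Time $0$ counts as an event, with minimizer $z_0=\hat x_0$.

**At a time $t\ge1$,** let $\tau<t$ be the preceding event, with its $s$ and its chosen minimizer $(z,v)$. If

$$
\sum_{j=\tau}^{t-1}\eta^{t-j-1}\ell_j(\hat x_j,0)<\alpha\sum_{j=s}^{\tau-1}\eta^{t-j-1}\ell_j(z_j,v_j), \tag{4}
$$

then there is no event, and the estimate is the prediction

$$
\hat x_t=f(\hat x_{t-1},u_{t-1},0). \tag{5}
$$

Otherwise $t$ is an event time. In the notation of [6], $\tau=\epsilon_t$, and the right-hand side of (4) is $\alpha\eta^{t-\epsilon_t}d_t$.

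**Remark 1.** In [6], the same estimates are also described through an optimization problem posed at every time $t$. If $\tau\le t$ is the latest event, that problem has window $[s,t]$ and cost

$$
\eta^{t-\tau}J_\tau(z,v)+2(\alpha+1)\sum_{j=\tau}^{t-1}\eta^{t-j-1}\|v_j\|_Q^2. \tag{6}
$$

The minimizer chosen at $\tau$, followed by $v_j=0$, minimizes both terms and yields (5). This is the solution specified in [6, Prop. 1]. If (6) has several minimizers, that specification is a necessary part of the theorem, as Example 1 shows. The proof below does not use (6).

## IV. Stability Analysis

The following is [6, Thm. 1], including the value of $\rho$ obtained there.

**Theorem 1 (RGES of ET-MHE).** Suppose that Assumption 1 holds, $\alpha\ge0$ and $4\lambda\eta^M<1$. Put $\rho=(4\lambda)^{1/M}\eta\in[0,1)$. Then, whichever minimizers are chosen at the events, the estimator (3)–(5) satisfies

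$$
\|\hat e_t\|\le2\sqrt{\frac{\lambda_{\max}(P_2)}{\lambda_{\min}(P_1)}}\,\sqrt\rho^{\,t}\|\hat e_0\|+\sqrt{\frac{(2\alpha+4)\lambda_{\max}(Q)}{\lambda_{\min}(P_1)}}\sum_{j=0}^{t-1}\sqrt\rho^{\,t-j-1}\|w_j\| \tag{7}
$$

for all $t\ge0$. In particular, it is RGES.

*Proof.* We show by strong induction on $t$ that

$$
\|\hat e_t\|_{P_1}^2\le b_t:=4\rho^t\|\hat e_0\|_{P_2}^2+(2\alpha+4)\sum_{j=0}^{t-1}\rho^{t-j-1}\|w_j\|_Q^2. \tag{8}
$$

This gives (7) after bounding the quadratic forms by their extreme eigenvalues and using subadditivity of the square root.

Fix $t\ge0$ and assume (8) at all earlier times. Let $\tau\le t$ be the latest event, with window start $s$ and chosen minimizer $(z,v)$. Continue this trajectory with $v_j=0$ for $j\ge\tau$. By (5), $z_j=\hat x_j$ for $\tau\le j\le t$. Put

$$
E=\eta^{t-s}\|\hat e_s\|_{P_2}^2,\qquad W=\sum_{j=s}^{t-1}\eta^{t-j-1}\|w_j\|_Q^2 .
$$

Then

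$$
\begin{aligned}
\|\hat e_t\|_{P_1}^2-2E-2W
&\overset{\text{(a)}}{\le}2\eta^{t-s}\|z_s-\hat x_s\|_{P_2}^2+\sum_{j=s}^{t-1}\eta^{t-j-1}\ell_j(z_j,v_j)\\
&\overset{\text{(b)}}{\le}\eta^{t-\tau}J_\tau(z,v)\\
&\overset{\text{(c)}}{\le}2E+(2\alpha+2)W ,
\end{aligned} \tag{9}
$$

for the following reasons.

(a) *Detectability.* Apply (2) on $[s,t]$ to $(x,w)$ and $(z,v)$. Then apply Young's inequality to $x_s-z_s=\hat e_s-(z_s-\hat x_s)$ and to each $w_j-v_j$.

(b) *Trigger.* The terms with $j\ge\tau$, if there are any, sum by (4) to at most $\alpha$ times the sum of those with $j<\tau$.

(c) *Optimality.* The true trajectory is feasible in (3), so $J_\tau(z,v)\le J_\tau(x,w)$. Its stage costs are $\ell_j(x_j,w_j)=2\|w_j\|_Q^2$.

Next, $4E\le\rho^{t-s}b_s$. For $s=0$, this follows from $\eta\le\rho$. For $s>0$, we have $t-s\ge M\ge1$, so $4\lambda\eta^{t-s}\le\rho^{t-s}$, and the induction hypothesis gives $\|\hat e_s\|_{P_2}^2\le\lambda b_s$. Hence (9) and $\eta\le\rho$ yield

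$$
\|\hat e_t\|_{P_1}^2\le4E+(2\alpha+4)W\le\rho^{t-s}b_s+(2\alpha+4)\sum_{j=s}^{t-1}\rho^{t-j-1}\|w_j\|_Q^2=b_t.\qquad\blacksquare
$$

## V. Examples

In both examples there is no control input, states and outputs are unconstrained, and

$$
\mathbb W=\{-1,0,1\},\qquad x_0=\hat x_0=0,\qquad w_0=1,\qquad w_j=0\quad(j\ge1).
$$

Time $1$ is an event, because the right-hand side of (4) is zero for $\tau=0$. The symbol $\Delta$ denotes the difference between two trajectories.

**Example 1 (The minimizer must be kept between events).** Let $\alpha>0$ and

$$
x_{t+1}=2x_t+w_t,\qquad y_t=(x_t,\;w_t^2)^\top .
$$

Since $|\Delta x_{t+1}|^2\le8|\Delta x_t|^2+2|\Delta w_t|^2$, Assumption 1 holds with $P_1=P_2=1$, $Q=2$, $R=8I$ and $\eta=1/8$. The horizon $M=1$ is admissible. The cost

$$
J_1=\tfrac14z_0^2+(\alpha+1)\big(4v_0^2+8z_0^2+8(v_0^2-1)^2\big)
$$

has the two minimizers $z_0=0$, $v_0=\pm1$, each with stage cost $4$.

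Choose $v_0=1$. The predictions are then exact, so (4) holds at all later times. At any time $T\ge2$, however, the trajectory from $z_0=0$ with disturbances $(-1,0,\dots,0)$ also minimizes (6). Switching to it at time $T$ would give the error $2^T$, whereas the right-hand side of (7) never exceeds $\sqrt{4\alpha+8}$. Thus Theorem 1 does not extend to arbitrary minimizers of (6).

**Example 2 (The factor $2\alpha+4$ is sharp).** Let $\eta\in(0,1)$ and $\beta\ge0$. Consider the system with state $x=(\xi,\zeta)^\top$ given by

$$
\xi_{t+1}=w_t,\qquad\zeta_{t+1}=\sqrt{\eta+\beta^2}\;\xi_t,\qquad y_t=(\beta\xi_t,\;2w_t^2)^\top .
$$

It satisfies $\|\Delta x_{t+1}\|^2\le\eta\|\Delta x_t\|^2+|\Delta w_t|^2+\|\Delta y_t\|^2$. Iterating gives Assumption 1 with all weights equal to the identity. Take any $M$ with $4\eta^M<1$.

The minimizers of $J_1$ are again $z_0=0$, $v_0=\pm1$. They have stage cost $2$, while $v_0=0$ has stage cost at least $4$. Choose $v_0=-1$, so that $\|\hat e_1\|^2=4$. At $t=2$, condition (4) reads $4\beta^2<2\alpha\eta$. When it holds, there is no event and $\|\hat e_2\|^2=4\eta+4\beta^2$.

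Suppose that (7) held, for some $\rho\in[0,1)$, with a number $\kappa(\alpha)$ in place of $2\alpha+4$. Then both $\|\hat e_1\|^2$ and $\|\hat e_2\|^2$ would be at most $\kappa(\alpha)$. The first bound gives $\kappa(0)\ge4$. For $\alpha>0$, let $\beta^2\uparrow\alpha\eta/2$ and then $\eta\uparrow1$ in the second to obtain $\kappa(\alpha)\ge2\alpha+4$. Hence no smaller factor is valid for all systems and all choices of minimizers covered by Theorem 1.

## VI. Conclusion

Under exponential i-IOSS and the condition $4\lambda_{\max}(P_2,P_1)\eta^M<1$, the stability theorem of [6] follows from one induction. Its step applies detectability, the triggering condition and optimality at the last event once each. The original constants are retained, and the factor $2\alpha+4$ in the disturbance gain is the best possible at this level of generality.
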